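# A short proof of the Pareto front characterization for convexified control problems with Bolza and maximum running cost

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the simultaneous minimization of a Bolza cost and a maximum running cost over a finite horizon, with a compact control set, locally Lipschitz data and dynamics of linear growth. Chorobura and Zidani proved that the Pareto front of the convexified problem is the intersection of two graphs obtained from an auxiliary value function. They also proved that, at a point of this front, every optimal trajectory of the auxiliary problem is Pareto optimal. We give a short, self-contained proof of both assertions. A vector lies on one of the graphs exactly when the attainable costs below it form a nonempty subset of the corresponding coordinate line through that vector, and the two lines have only one common point. The level set descriptions of the weak front and, by the relaxation theorem, of the weak ε-Pareto front of the original problem are also recovered.

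**KEYWORDS**

Bi-objective optimal control; Pareto front; Auxiliary value function; Relaxation.

## 1 Introduction

The performance of a controlled system may be measured by a cost accumulated over time, or by the worst value that some quantity takes along the trajectory. When both matter, one is led to minimize the pair

$$\Big(\varphi(\mathbf y(T))+\int_t^T\ell(\mathbf y(s),\mathbf u(s))\,ds,\ \ \max_{s\in[t,T]}\psi(\mathbf y(s))\Big)$$

over the controls $\mathbf u$ and their trajectories $\mathbf y$. The two criteria usually have no common minimizer. The object to be determined is then the Pareto front, which records the best available compromises.

Such fronts are commonly studied through scalar problems. One may minimize each objective under a bound on the other. A feasible point is Pareto optimal exactly when it solves both of these problems with its own costs as bounds [3]. One may also minimize the largest excess of the objectives over a reference vector, as in the scalarizations of Pascoletti and Serafini [11] and of Gerth and Weidner [7].

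Both ideas have counterparts in the Hamilton-Jacobi-Bellman (HJB) approach. Kumar and Vladimirsky [9] compute fronts by adding budget variables to the state. Désilles and Zidani [5] adapt the auxiliary problem of [1] to several objectives. Building on [5], Chorobura and Zidani [4] treat the pair of costs above. Their main result [4, Theorem 5.6] recovers the Pareto front of the convexified problem, together with Pareto optimal trajectories, from a single auxiliary problem.

This paper gives a simpler proof of that theorem under the same hypotheses, (H₁)–(H₄) below. We use the classical description of Pareto points by sections of the attainable set [8, 13], but apply it at an arbitrary point of the plane. Attainability and non-dominance are then obtained together, and so are both inclusions of the theorem. The only analytic input is the compactness of the set of convexified trajectories, which we prove. No result of [4] or [5], and no scalarization theorem, is assumed.

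Sections 2, 3 and 4 introduce the notions of optimality, the control problem and the auxiliary problem. Section 5 proves the main theorem and compares the proof with earlier arguments. Section 6 treats approximate solutions. Section 7 gives an example, which also disproves a secondary assertion of [4], and Section 8 concludes.

**Notations.** Inequalities $\le$ and $<$ between vectors are required in every coordinate. We write $|\cdot|$ for the maximum norm, $\mathbf 1=(1,1)$ and $\alpha\vee\beta=\max(\alpha,\beta)$. An infimum or minimum over the empty set equals $+\infty$.

## 2 Pareto optimality

**Definition 2.1.** Let $A\subset\mathbb R^2$ and $\varepsilon>0$. A point $z\in A$ belongs to

- the *Pareto front* of $A$ if no $a\in A$ satisfies $a\le z$ and $a\ne z$;
- the *weak Pareto front* of $A$ if no $a\in A$ satisfies $a<z$.

Replacing $z$ by $z-\varepsilon\mathbf 1$ in the conditions on $a$ defines the *ε-Pareto front* and the *weak ε-Pareto front* [10].

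The fronts of a minimization problem are those of its set of attainable costs. A feasible point is a (weak, ε-) Pareto solution when its cost lies on the corresponding front.

The *section* of $A$ at $z\in\mathbb R^2$ is $A_z=\{a\in A: a\le z\}$. For every $z\in\mathbb R^2$, the first definition reads

$$z\text{ is on the Pareto front of }A\iff A_z=\{z\}.\tag{1}$$

Indeed, the equality says that $z\in A$ and that no other point of $A$ lies below $z$.

## 3 Problem statement

Let $T>0$ and let $U\subset\mathbb R^M$ be nonempty and compact. The hypotheses are those of [4].

**(H₁)** $f:\mathbb R^N\times U\to\mathbb R^N$ is continuous, locally Lipschitz in the state uniformly in the control, and $|f(y,u)|\le c_f(1+|y|)$.

**(H₂)** $\varphi:\mathbb R^N\to\mathbb R$ is locally Lipschitz and bounded above by a polynomial in $|y|$.

**(H₃)** $\ell:\mathbb R^N\times U\to\mathbb R$ is continuous, locally Lipschitz in the state uniformly in the control, and $|\ell(y,u)|\le b(y):=c_\ell(1+|y|^{\lambda_\ell})$, where $\lambda_\ell\ge1$.

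**(H₄)** $\psi:\mathbb R^N\to\mathbb R$ is Lipschitz.

The running cost is carried by an additional state variable. Put

$$g(y,u,\theta)=\big(f(y,u),\,-(1-\theta)\ell(y,u)-\theta b(y)\big),\qquad G(y)=\{g(y,u,\theta):u\in U,\ \theta\in[0,1]\}.$$

This is the set-valued map $G$ of [4], with its slack variable rescaled to $[0,1]$.

From now on $(t,x)\in[0,T]\times\mathbb R^N$ is arbitrary but fixed, and is omitted from the notation. Let $\mathcal S$ be the set of absolutely continuous arcs $\xi=(\mathbf y,\mathbf z):[t,T]\to\mathbb R^N\times\mathbb R$ with $\xi(t)=(x,0)$ and $\dot\xi\in G(\mathbf y)$ almost everywhere. Define $\mathcal S^\#$ in the same way, with the closed convex hull $\overline{\rm co}\,G$ in place of $G$. The cost of an arc is

$$J(\xi)=\Big(\varphi(\mathbf y(T))-\mathbf z(T),\ \max_{s\in[t,T]}\psi(\mathbf y(s))\Big).$$

By (H₂) and (H₄), $J$ is continuous for uniform convergence.

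The *original problem*, in the form [4, (9)], is to minimize $J$ on $\mathcal S$. The *convexified problem* is to minimize $J$ on $\mathcal S^\#$. Their attainable sets are $Z=J(\mathcal S)$ and $Z^\#=J(\mathcal S^\#)$. We write $\mathcal F^\#$ and $\mathcal F_w^\#$ for the Pareto and weak Pareto fronts of $Z^\#$.

The next fact goes back to Filippov [6]. We include a classical argument by support functions.

**Proposition 3.1.** *Under (H₁)–(H₄), the set $Z^\#$ is nonempty and compact.*

*Proof.* A constant control, with $\theta=0$, gives an element of $\mathcal S^\#$. As $J$ is continuous, it remains to show that $\mathcal S^\#$ is compact for uniform convergence.

Every arc of $\mathcal S^\#$ satisfies $|\dot{\mathbf y}|\le c_f(1+|\mathbf y|)$, so Gronwall's inequality confines $\mathbf y$ to a fixed ball. Since $G$ is bounded on that ball, the arcs have a common Lipschitz constant. By the Arzelà-Ascoli theorem, any sequence in $\mathcal S^\#$ has a subsequence $\xi_n=(\mathbf y_n,\mathbf z_n)$ converging uniformly to a Lipschitz arc $\xi=(\mathbf y,\mathbf z)$ with $\xi(t)=(x,0)$.

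The function $h(y,p)=\max_{(u,\theta)\in U\times[0,1]}p\cdot g(y,u,\theta)$ is continuous. For $p\in\mathbb R^{N+1}$ and $t\le s<s'\le T$,

$$p\cdot\big(\xi_n(s')-\xi_n(s)\big)\le\int_s^{s'}h(\mathbf y_n(r),p)\,dr.$$

Let $n\to\infty$, divide by $s'-s$, and let $s'\downarrow s$. At every $s<T$ where $\xi$ is differentiable, we get $p\cdot\dot\xi(s)\le h(\mathbf y(s),p)$ for all $p$. By separation of convex sets, $\dot\xi(s)\in\overline{\rm co}\,G(\mathbf y(s))$. Hence $\xi\in\mathcal S^\#$. □

## 4 Auxiliary control problem

For $z\in\mathbb R^2$, the auxiliary problem and its value function are [4, (15)–(16)]

$$w(z)=\min_{\xi\in\mathcal S^\#}\big[(J_1(\xi)-z_1)\vee(J_2(\xi)-z_2)\big]=\min_{a\in Z^\#}\big[(a_1-z_1)\vee(a_2-z_2)\big].\tag{2}$$

The minimum is attained by Proposition 3.1. Therefore

$$w(z)\le0\iff Z^\#_z\ne\emptyset.\tag{3}$$

In [4], $w$ is computed as a function of $(t,x,z)$ by solving an HJB equation. That equation enters neither the statement nor the proof of the characterization, there or here.

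## 5 Characterization of the Pareto fronts of the convexified problem

Following [4, (18), (22), (25)], define

$$\eta_1(\zeta)=\inf\{\gamma:w(\zeta,\gamma)\le0\},\qquad \eta_2(\zeta)=\inf\{\gamma:w(\gamma,\zeta)\le0\},$$

$$z_i^*=\inf\{z_i:w(z)\le0\},\qquad \bar z_1=\inf\{\zeta:w(\zeta,z_2^*)=0\},\qquad \bar z_2=\inf\{\zeta:w(z_1^*,\zeta)=0\}.$$

In [4] the domain of $\eta_i$ is $I_i=[z_i^*,\bar z_i]$. It is convenient to let the same formulas define $\eta_i$ on all of $\mathbb R$.

**Theorem 5.1** (Chorobura and Zidani [4, Theorem 5.6]). *Under (H₁)–(H₄), the following hold for every $(t,x)\in[0,T]\times\mathbb R^N$.*

*(i) $\mathcal F^\#=\{(\zeta,\eta_1(\zeta)):\zeta\in I_1\}\cap\{(\eta_2(\zeta),\zeta):\zeta\in I_2\}$.*

*(ii) If $z\in\mathcal F^\#$, every trajectory $\xi\in\mathcal S^\#$ that is optimal in (2) has cost $z$. In particular, it is a Pareto solution of the convexified problem.*

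*Proof.* (i) Let $z\in\mathbb R^2$. By (3) and the compactness of $Z^\#$,

$$\eta_1(z_1)=\min\{a_2:a\in Z^\#,\ a_1\le z_1\}.\tag{4}$$

This minimum equals $z_2$ exactly when some competitor has $a_2\le z_2$ and none has $a_2<z_2$. That is the first equivalence below, and the second is symmetric:

$$\begin{aligned}z_2=\eta_1(z_1)&\iff\emptyset\ne Z_z^\#\subset\mathbb R\times\{z_2\},\\ z_1=\eta_2(z_2)&\iff\emptyset\ne Z_z^\#\subset\{z_1\}\times\mathbb R.\end{aligned}$$

The two lines meet only at $z$. Hence, by (1),

$$z_2=\eta_1(z_1)\ \text{ and }\ z_1=\eta_2(z_2)\iff Z_z^\#=\{z\}\iff z\in\mathcal F^\#.\tag{5}$$

It remains to see that these two equations force $z\in I_1\times I_2$. By (3), $z_i^*=\min\{a_i:a\in Z^\#\}$. Thus $w(z_1^*,\cdot)\ge0$, which gives $\bar z_2=\eta_1(z_1^*)$. By (4), $\eta_1$ is finite exactly on $[z_1^*,\infty)$, where it is nonincreasing and at least $z_2^*$. So all its finite values lie in $I_2$. Likewise, all finite values of $\eta_2$ lie in $I_1$.

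(ii) Here $Z_z^\#=\{z\}$, so $w(z)\le0$ by (3). An optimal $\xi$ therefore satisfies $J(\xi)\le z$, that is, $J(\xi)\in Z_z^\#=\{z\}$. □

The proof also shows that $I_1$ and $I_2$ are nonempty and bounded, and that $\eta_1:I_1\to I_2$ and $\eta_2:I_2\to I_1$ are well defined. It does not need the standing assumption [4, (21)] that $(z_1^*,z_2^*)$ is unattainable.

**Proposition 5.2.** *Under (H₁)–(H₄), $\mathcal F^\#\subset\mathcal F_w^\#=\{z\in Z^\#:w(z)=0\}$.*

*Proof.* The inclusion holds by definition. If $z\in Z^\#$, then $w(z)\le0$ by (3). By (2), the inequality is strict exactly when some $a\in Z^\#$ satisfies $a<z$. □

Together with the inclusion $\mathcal F^\#\subset I_1\times I_2$, this gives Theorems 5.2 and 5.3 of [4].

**Remark 5.3** (Comparison with earlier arguments). In [4], assertion (i) is proved by three arguments by contradiction: a point of both graphs is attainable, such a point is not dominated, and a Pareto point lies on both graphs. These call on a monotonicity proposition and on the theorem about the weak front. The single equivalence (5) replaces all of this, and (ii) needs no case distinction.

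A proof can also be assembled from known results of vector optimization. The constraint criterion of [3] is the closest classical relative of (5), but it concerns points already known to be attainable. One can apply it to $Z^\#+\mathbb R^2_+$ and then use the fact that this set has the same Pareto front as $Z^\#$ [13, Corollary 1]. That route still needs compactness, (3) and the check on the intervals, and it adds two results that require their own proofs. Taking the section at an arbitrary $z$ makes both unnecessary.

Our comparison and numbering refer to the 2018 version of [4]. We have not consulted the full text of its 2024 revision or of [5].

## 6 ε-Pareto solutions of the original problem

This section is not needed for Theorem 5.1. Like [4], it uses the Filippov-Ważewski relaxation theorem ([12, Theorem 2.7.2]; see also [2]), in the following form.

> Let $F$ be a set-valued map on $\mathbb R^d$ with nonempty compact values in $\mathbb R^d$, locally Lipschitz for the Hausdorff distance. Every solution of $\dot\xi\in\overline{\rm co}\,F(\xi)$ on a compact interval is a uniform limit of solutions of $\dot\xi\in F(\xi)$ with the same initial value.

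By (H₁) and (H₃), $g$ is locally Lipschitz in $y$, uniformly in $(u,\theta)$. The theorem therefore applies to $G$, regarded as a map on $\mathbb R^{N+1}$. Hence $\mathcal S$ is dense in $\mathcal S^\#$, and $Z$ is dense in $Z^\#$.

Write $\mathcal F^\varepsilon$ and $\mathcal F_w^\varepsilon$ for the ε-Pareto and weak ε-Pareto fronts of $Z$. They are denoted $\mathcal F^{1,\varepsilon}$ and $\mathcal F_w^{1,\varepsilon}$ in [4].

**Theorem 6.1.** *Under (H₁)–(H₄), the following hold for every $\varepsilon>0$.*

*(i) $\{z\in Z:w(z)>-\varepsilon\}\subset\mathcal F^\varepsilon\subset\mathcal F_w^\varepsilon=\{z\in Z:-\varepsilon\le w(z)\le0\}$.*

*(ii) If $\xi\in\mathcal S$ is optimal in (2) for some $z\in\mathbb R^2$, then $J(\xi)\in\mathcal F^\varepsilon$.*

*(iii) Let $\xi^*$ be a weak Pareto solution of the convexified problem, and let $\delta>0$. There is $\xi\in\mathcal S$ with $J(\xi)\in\mathcal F^\varepsilon$, $\|\xi-\xi^*\|_\infty<\delta$ and $|J(\xi)-J(\xi^*)|<\varepsilon$.*

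*Proof.* (i) If some $a\in Z$ satisfies $a\le z-\varepsilon\mathbf 1$, then $w(z)\le-\varepsilon$. This proves the first inclusion, and the second holds by definition. For the equality, recall that $w\le0$ on $Z$. Moreover, $w(z)<-\varepsilon$ exactly when the open set $\{a:a<z-\varepsilon\mathbf 1\}$ meets $Z^\#$. By density, this happens exactly when it meets $Z$.

(ii) A point $a\in Z^\#$ with $a<J(\xi)$ would give a smaller value in (2). So $J(\xi)\in\mathcal F_w^\#$, and $w(J(\xi))=0$ by Proposition 5.2. Now apply (i).

(iii) By density and the continuity of $J$, some $\xi\in\mathcal S$ satisfies the two distance bounds. By (2), $w$ is 1-Lipschitz for the maximum norm, and $w(J(\xi^*))=0$ by Proposition 5.2. Thus $w(J(\xi))>-\varepsilon$, and (i) applies. □

This contains Theorem 6.1 and Theorem 3.1(i)–(ii) of [4]. In (ii), the restriction on the value $w(z)$ made in [4] is not needed.

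## 7 An example

The following example shows that convexification can change the Pareto front. Take $N=M=1$, $t=x=0$, $T=1$, $c_\ell=\lambda_\ell=1$ and

$$U=\{-1,0,1\},\qquad f(y,u)=u,\qquad \ell(y,u)=1-u^2,\qquad \varphi=0,\qquad \psi(y)=|y|.$$

Hypotheses (H₁)–(H₄) hold, and both costs are nonnegative on $\mathcal S^\#$. Since $(\pm1,0)\in G(0)$, the zero arc belongs to $\mathcal S^\#$, and its cost is $(0,0)$. Hence $w(z)=(-z_1)\vee(-z_2)$, and $\eta_1=\eta_2=0$ on $[0,\infty)$. The zero level set of $w$ consists of two half-axes, and (5) selects their common point: $\mathcal F^\#=\{(0,0)\}$.

In $\mathcal S$, the condition $J_2=0$ forces $\mathbf y\equiv0$. The only vector of $G(0)$ with first coordinate zero is $(0,-1)$, so exactly one arc of $\mathcal S$ has $J_2=0$. Its cost $(1,0)$ is therefore on the Pareto front of the original problem, at distance $1$ from $\mathcal F^\#$.

**Remark 7.1.** Theorem 3.1(iii) of [4] concerns the points $z\in Z$ such that $a\ge z-\varepsilon\mathbf 1$ for all $a\in Z_z$. It asserts that they lie within $2\varepsilon$ of $\mathcal F^\#$. The point $(1,0)$ above has the required property for every $\varepsilon>0$, so the assertion fails for $\varepsilon<1/2$. This is why Theorem 6.1 has no counterpart of it. The characterization of the Pareto front does not depend on that assertion.

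## 8 Conclusion

Under (H₁)–(H₄), the theorem of Chorobura and Zidani follows from the compactness of the convexified attainable set and one observation about its sections. Each graph equation says that the section at $z$ is nonempty and lies on a coordinate line through $z$, so the two equations together say that the section is $\{z\}$. The same identity shows that, at a point of the front, the optimal trajectories of the auxiliary problem are Pareto optimal.
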